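\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem*{definition*}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}

\title{Multiplicative Updates for Multivariate Polynomials\\ with the Half-Plane Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $F$ be a real polynomial in $n$ variables, and split each partial derivative as $\partial_i F=p_i-q_i$ according to the signs of its coefficients, with $p_i$ and $q_i$ nonzero. Assume that no $\partial_i F$ vanishes at a complex point whose coordinates all have negative real part. We show that the multiplicative update $x_i \leftarrow x_i\,q_i(x)/p_i(x)$, applied to all variables at once, strictly decreases $F$ from every nonstationary positive point, in every dimension and every degree. If $F$ also contains a pure power of each variable, as it does when it is coercive, then the iterates either tend to infinity in norm or converge to a KKT point of $\min_{x\geq 0}F(x)$, linearly if that point is nondegenerate. Gillis's root-finding theorem is the case $n=1$, and the monotonicity of the least squares update of Lee and Seung is an instance of degree two. The proof uses no auxiliary function. It rests on a principle that holds for every continuously differentiable objective: an update that moves each coordinate against the sign of its partial derivative decreases the objective as soon as it is a $P_0$-function. For a differentiable update, this condition says that the principal minors of the Jacobian are nonnegative.
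\end{abstract}

\section{Introduction}

Let $F$ be a real polynomial of degree $d$ in $n$ variables, with partial derivatives $f_i=\partial_i F=p_i-q_i$. Here $p_i$ collects the terms of $f_i$ with positive coefficients and $-q_i$ those with negative coefficients, and we suppose that both are nonzero. We are looking for a Karush--Kuhn--Tucker (KKT) point of $\min_{x\geq 0}F(x)$, that is, a solution of
\begin{equation}\label{kkt}
x_i\geq 0,\qquad f_i(x)\geq 0,\qquad x_if_i(x)=0\qquad (1\leq i\leq n).
\end{equation}
The positive solutions are the positive roots of the system $p(x)=q(x)$. A common heuristic starts from a positive point $x$ and replaces it by $T(x)$, where
\begin{equation}\label{mu}
T_i(x)=x_i\,\frac{q_i(x)}{p_i(x)}\qquad (1\leq i\leq n).
\end{equation}
Each coordinate then moves in the right direction. However, the steps can be arbitrarily long and they are all taken together, so $F$ may increase and the iterates may cycle.

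Gillis~\cite{gillis} discovered that nothing goes wrong in one variable if the roots of $f=F'$ have nonnegative real part: the update never jumps over a root, and the iterates converge monotonically. We prove that the location of the complex zeros plays the same role in any number of variables. Suppose that the $f_i$ have the half-plane property
\[
f_i(z)\neq 0\quad\text{whenever}\quad \re z_1<0,\ \dots,\ \re z_n<0.
\]
Then $F(y)<F(x)$ for every $y\neq x$ in the box with opposite corners $x$ and $T(x)$ (Theorem~\ref{thdescent}), and
\[
F(x)-F(T(x))\;\geq\;\frac{1}{25d^3}\sum_{i=1}^n\frac{x_i\,f_i(x)^2}{p_i(x)+q_i(x)}
\]
(Theorem~\ref{thdecrease}). Suppose also that $F$ contains a pure power of each variable. Then the iterates converge to a solution of~\eqref{kkt}, unless their norm tends to infinity (Theorem~\ref{thconv}), and the convergence is linear if the limit is nondegenerate (Theorem~\ref{thrate}). No convexity is assumed, the limit may lie on the boundary of the orthant, and the denominators $p_i$ may vanish there.

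The half-plane property enters only through one consequence: $T$ is a $P_0$-function, which is a weak multivariate form of being nondecreasing. All four theorems hold under this weaker condition. Theorem~\ref{thdescent} does not even require the objective to be a polynomial or the update to be multiplicative. \\

Updates of the form~\eqref{mu} became popular through the work of Lee and Seung~\cite{leeseung} on nonnegative matrix factorization (NMF), and understanding them was the purpose of~\cite{gillis}. Their monotonicity is usually proved by building an auxiliary function that majorizes the objective term by term; see~\cite{sha} for quadratic programs, \cite{fevotte,yangoja,hood} for matrix and tensor factorizations, and~\cite{lange} for signomials. For polynomials of high degree, such bounds lead to damped updates, for example to the ratio $q_i/p_i$ raised to the power $1/d$. Chu and Li~\cite{chuli} treat log-homogeneous objectives on the simplex by mirror descent, with an exponent determined by a bound on the Hessian. For nonconvex objectives, convergence to stationary points is typically proved after modifying the update~\cite{lin}, or after bounding the variables away from zero~\cite{hood,leplat}. To the best of our knowledge, no multivariate version of~\cite{gillis} was known, and neither was the link between $P_0$-functions and descent.

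Our contribution is thus a single explanation for the theorem of Gillis and for the monotonicity of the updates in~\cite{leeseung,sha} that motivated it, together with the convergence of the undamped update on a class of polynomials of arbitrary degree and dimension. Section~\ref{secnot} states the assumptions and derives the $P_0$ property. Section~\ref{secmain} contains the four theorems, and Section~\ref{secex} works out an example.

\section{Assumptions and Notation}\label{secnot}

We write $\R^n_{+}$ and $\R^n_{++}$ for the nonnegative and positive orthants, and $\HH=\{z\in\mathbb{C}:\re z>0\}$. Let
\[
F(x)=\sum_{a}c_a\,x^a,\qquad x^a=x_1^{a_1}\cdots x_n^{a_n},\qquad a_1+\dots+a_n\leq d,
\]
and let $f_i$, $p_i$, $q_i$ be as in the introduction. Throughout, $p_i$ and $q_i$ are assumed to be nonzero, so they are positive on $\R^n_{++}$. We will use the weights
\begin{equation}\label{weights}
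w_i(x):=x_i\big(p_i(x)+q_i(x)\big)=\sum_a a_i\,|c_a|\,x^a.
\end{equation}
It costs nothing to allow an exponent $0<\eta\leq 1$, so we consider the update
\begin{equation}\label{mueta}
T_i(x)=x_i\left(\frac{q_i(x)}{p_i(x)}\right)^{\eta}\qquad(1\leq i\leq n).
\end{equation}
The case of main interest is $\eta=1$.

\begin{assumption}\label{ashalf}
For each $i$, we have $f_i(-z)\neq 0$ for all $z\in\HH^n$.
\end{assumption}

\begin{assumption}\label{aspure}
For each $i$, some monomial $x_i^{m_i}$ with $m_i\geq 1$ has a nonzero coefficient in $F$.
\end{assumption}

Assumption~\ref{aspure} says that $F$ is not constant on any coordinate axis. It holds if $F$ is coercive, that is, if $F(x)\to+\infty$ as $\|x\|\to\infty$ in $\R^n_+$, and it is needed only for the convergence of the iterates. For $n=1$ it is automatic, and our hypotheses reduce to those of~\cite{gillis}.

A polynomial with no zero in $\HH^n$ is called \emph{stable}. The next two lemmas belong to the classical theory of such polynomials (see~\cite{cosw} and its references), and we prove them for completeness.

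\begin{lemma}\label{lemstable}
Let $h$ be a stable polynomial with real coefficients. Then
\begin{enumerate}
\item[(i)] each $\partial_j h$ is stable or identically zero;
\item[(ii)] all nonzero coefficients of $h$ have the same sign;
\item[(iii)] $|h(-z)|\leq |h(z)|$ for all $z\in\HH^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $z\in\HH^n$ and view $h$ as a polynomial in $z_j$ alone. Its roots $\lambda$ satisfy $\re\lambda\leq 0$, so $\partial_jh/h=\sum_\lambda (z_j-\lambda)^{-1}$ has nonnegative real part at $z$. If $\partial_jh/h$ is not constant, the open mapping theorem shows that its real part is positive on $\HH^n$. If it is constant, that constant is real, hence positive or zero. This proves~(i).

Changing the sign of $h$ if necessary, assume that $h>0$ on $\R^n_{++}$. By the above, $\partial_jh$ is either zero, or stable and positive on $\R^n_{++}$. By induction, the partial derivatives of $h$ of all orders are nonnegative on $\R^n_{++}$, hence at the origin. This proves~(ii).

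For~(iii), the univariate polynomial $t\mapsto h(z+(t-1)\re z)$ has no root in $\HH$. Each of its roots is therefore at least as close to $-1$ as to $1$. Comparing its values at $t=-1$ and $t=1$ gives $|h(-\bar z)|\leq|h(z)|$. Finally, $|h(-\bar z)|=|h(-z)|$ because $h$ is real.
\end{proof}

A holomorphic function $R:\HH^n\to\HH$ that is real on $\R^n_{++}$ is called \emph{positive real}.

\begin{lemma}\label{lempr}
Under Assumption~\ref{ashalf}, each ratio $q_i/p_i$ is positive real.
\end{lemma}
\begin{proof}
The polynomial $h(z)=f_i(-z)$ is stable, and its coefficients have the same absolute values as those of $f_i$. By Lemma~\ref{lemstable}(ii), $h=\pm(p_i+q_i)$. By Lemma~\ref{lemstable}(iii), the function $b=(p_i-q_i)/(p_i+q_i)$ is holomorphic on $\HH^n$ with $|b|\leq 1$. Since $|b|<1$ on $\R^n_{++}$, the maximum principle gives $|b|<1$ on $\HH^n$. Hence $q_i/p_i=(1-b)/(1+b)$ takes its values in $\HH$.
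\end{proof}

By Lemma~\ref{lemstable}(i), Assumption~\ref{ashalf} holds whenever $F(-z)$ is itself stable. This is the case for
\begin{equation}\label{examples}
F(x)=\pm\prod_{k}\big(\ell_k^Tx-b_k\big)\qquad\text{and}\qquad F(x)=\pm\det\Big(\sum_{i=1}^n x_iA_i-A_0\Big),
\end{equation}
where $\ell_k\in\R^n_+$, $b_k>0$, the real symmetric matrices $A_1,\dots,A_n$ are positive semidefinite, and $A_0$ is positive definite.

The two assumptions allow arbitrarily complicated landscapes. Take any real polynomial $G$ and any $L>0$, and set
\begin{equation}\label{dense}
F(x)=G(x)+\prod_{j=1}^n(1-x_j/L)^N.
\end{equation}
For $z\in\HH^n$ we have $|1+z_j/L|\geq\max(1,|z_j|/L)$. Hence $|\partial_iG(-z)|\leq C\prod_j|1+z_j/L|^{\deg G}$, with $C$ independent of $N$. The $i$th partial derivative of the product in~\eqref{dense} has modulus at least $(N/L)\prod_j|1+z_j/L|^{N-1}$ at $-z$. So Assumption~\ref{ashalf} holds for large $N$. The monomials $x_i^N$ and $x_i^{N-1}$ then occur with opposite signs, so $p_i,q_i\neq0$ and Assumption~\ref{aspure} holds. As $N\to\infty$, $F$ tends to $G$, with all derivatives, on compact subsets of $(0,2L)^n$.

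We now come to the property of $T$ on which the results rest.

\begin{definition*}
Let $T:\R^n_{++}\to\R^n_{++}$ be a map and $F$ a differentiable function on $\R^n_{++}$.
\begin{itemize}
\item $T$ is \emph{downhill} for $F$ if $\operatorname{sign}(T_i(x)-x_i)=-\operatorname{sign}\partial_iF(x)$ for all $x$ and $i$.
\item $T$ is a \emph{$P_0$-function} if, for all $x\neq y$, there is an index $k$ such that
\[
y_k\neq x_k\quad\text{and}\quad (y_k-x_k)\big(T_k(y)-T_k(x)\big)\geq 0.
\]
\end{itemize}
\end{definition*}

The update~\eqref{mueta} is always downhill. The second notion is due to Mor\'e and Rheinboldt~\cite{more}, who built on~\cite{gale}. They showed that a differentiable map on an open rectangle is a $P_0$-function if and only if all principal minors of its Jacobian are nonnegative everywhere. Our proofs use only the definition.

\begin{lemma}\label{lemp0}
If $R_1,\dots,R_n$ are positive real and $0<\eta\leq1$, then $T_i(x)=x_iR_i(x)^\eta$ defines a $P_0$-function. In particular, the update~\eqref{mueta} is a $P_0$-function under Assumption~\ref{ashalf}.
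\end{lemma}
\begin{proof}
Let $x\neq y$ be positive, and let $\delta=\max_j|\log(y_j/x_j)|$ be their distance in Thompson's metric~\cite{thompson}. Let $k$ attain the maximum, and put $\alpha_j=\log(y_j/x_j)/\delta\in[-1,1]$. The function
\[
\varphi(\zeta)=R_k(x_1\zeta^{\alpha_1},\dots,x_n\zeta^{\alpha_n})
\]
maps $\HH$ holomorphically into $\HH$, with $\varphi(1)=R_k(x)>0$ and $\varphi(e^\delta)=R_k(y)>0$. The Schwarz lemma gives
\[
\left|\frac{\varphi(\zeta)-\varphi(1)}{\varphi(\zeta)+\varphi(1)}\right|\leq\left|\frac{\zeta-1}{\zeta+1}\right|\qquad(\zeta\in\HH).
\]
Take $\zeta=e^\delta$ and use the identity
\begin{equation}\label{tanh}
\frac{u-v}{u+v}=\tanh\Big(\frac12\log\frac uv\Big)\qquad(u,v>0).
\end{equation}
We obtain $|\log(R_k(y)/R_k(x))|\leq\delta$. Therefore
\[
\log\frac{T_k(y)}{T_k(x)}=\log\frac{y_k}{x_k}+\eta\log\frac{R_k(y)}{R_k(x)}
\]
is zero or has the sign of $\log(y_k/x_k)=\pm\delta$. The last assertion follows from Lemma~\ref{lempr}.
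\end{proof}

There are other sources of $P_0$-functions. For any polynomial $F$, the functions $\log p_i$ and $\log q_i$ are $(d-1)$-Lipschitz in Thompson's metric. The last step of the proof then shows that~\eqref{mueta} is a $P_0$-function for $\eta\leq 1/(2d-2)$. Also, if $Q$ has nonnegative coefficients and involves every variable, the Baum--Eagon type map $T_i(x)=x_i\partial_iQ(x)$~\cite{baum} is a $P_0$-function. Indeed, in the variables $\log x_i$ it is the gradient of a convex function.

\section{Main results}\label{secmain}

We start with the descent principle. Let $B(x)$ be the box of all points $y$ such that $y_i$ lies in the closed interval with endpoints $x_i$ and $T_i(x)$ for each $i$.

\begin{theorem}\label{thdescent}
Let $F$ be any continuously differentiable function on $\R^n_{++}$, and let $T$ be a $P_0$-function that is downhill for $F$. Let $x\in\R^n_{++}$ with $\nabla F(x)\neq0$. Then $T(x)\neq x$ and
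\[
F(y)<F(x)\qquad\text{for all } y\in B(x)\setminus\{x\}.
\]
Moreover, every stationary point $y$ of $F$ in $B(x)$ satisfies $y_i=T_i(x)\neq x_i$ for some $i$. In particular, these conclusions hold for the update~\eqref{mueta} when $F$ is a polynomial satisfying Assumption~\ref{ashalf}.
\end{theorem}
\begin{proof}
Since $T$ is downhill, $T(x)\neq x$. Put
\[
g_i=\left|\log\frac{T_i(x)}{x_i}\right|,\qquad \sigma_i=\operatorname{sign}(T_i(x)-x_i),\qquad S=\prod_{i=1}^n[0,g_i].
\]
We parametrize $B(x)$ by $y_i(s)=x_ie^{\sigma_is_i}$ for $s\in S$, so that $y(0)=x$ and $y(g)=T(x)$. Let
\[
\psi(s)=F(y(s))\qquad\text{and}\qquad\tau(s)=\max\{s_i/g_i: g_i>0\}.
\]

Consider a point $s\in S$ with $0<\tau(s)<1$, and write $y=y(s)$. The $P_0$ property, applied to $x$ and $y$, gives an index $k$ with $0<s_k<g_k$ and $\sigma_k\log(T_k(y)/T_k(x))\geq0$. Since $\sigma_k\log(T_k(x)/y_k)=g_k-s_k$, we get
\begin{equation}\label{key}
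\sigma_k\log\frac{T_k(y)}{y_k}\;\geq\; g_k-s_k\;>\;0.
\end{equation}
In words, at $y$ the update still pushes coordinate $k$ away from $x_k$. Because $T$ is downhill,
\begin{equation}\label{neg}
\partial_k\psi(s)=\sigma_k\,y_k\,\partial_kF(y)<0.
\end{equation}
Hence a stationary point in $B(x)$ must have $\tau(s)=1$, which is the claim about stationary points.

Now fix $0\leq\mu<\lambda<1$, and let $s$ maximize $\psi$ on the compact set $\{s\in S:\mu\leq\tau(s)\leq\lambda\}$. If $\tau(s)>\mu$, take $k$ as in~\eqref{neg}. Decreasing $s_k$ slightly keeps $s$ in the set and increases $\psi$, a contradiction. So every maximizer satisfies $\tau(s)=\mu$.

With $\mu=0$, this shows that $\psi(s)<\psi(0)$ whenever $0<\tau(s)<1$. With $\mu=1/2$, it shows that
\[
\psi(s)\leq\max\{\psi(s'): s'\in S,\ \tau(s')=1/2\}<\psi(0)
\]
whenever $1/2\leq\tau(s)<1$. By continuity the same bound holds when $\tau(s)=1$. The assertion about polynomials follows from Lemma~\ref{lemp0}.
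\end{proof}

For $n=1$, the theorem says that no root of $f$ lies strictly between $x$ and $T(x)$. Applied to $F$ and to $-F$, which exchanges $p$ and $q$, this is Theorem~1 of~\cite{gillis}. In higher dimension, it shows that the iterates of Algorithm~\ref{alg} stay in the connected component of $\{x\in\R^n_{++}:F(x)\leq F(x^{(0)})\}$ in which they start. Since $F$ decreases on the whole box, one may also update only some coordinates, or damp each by a different amount.

\begin{algorithm}[ht!]
\caption{Multiplicative updates for multivariate polynomials}\label{alg}
\begin{algorithmic}[1]
\REQUIRE A polynomial $F$ with $\partial_iF=p_i-q_i$ as in Section~\ref{secnot}, a point $x^{(0)}\in\R^n_{++}$, and $\eta\in(0,1]$ (by default, $\eta=1$).
\ENSURE Under Assumptions~\ref{ashalf} and~\ref{aspure}, a sequence $x^{(t)}$ that converges to a KKT point or tends to infinity in norm. \medskip
\FOR{$t=0,1,2,\dots$}
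\STATE $x_i^{(t+1)}=x_i^{(t)}\big(q_i(x^{(t)})/p_i(x^{(t)})\big)^{\eta}$ for all $i$ simultaneously.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{remknown}
Lemma~\ref{lemp0} and Theorem~\ref{thdescent} show that every downhill update with positive real multipliers is monotone. This gives a common proof of three known results.
\begin{itemize}
\item Let $F(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric and entrywise nonnegative without zero rows, and $b>0$. Then $\re f_i(-z)<0$ on $\HH^n$, so Assumption~\ref{ashalf} holds, and~\eqref{mu} is the least squares update $x_i\leftarrow x_ib_i/(Ax)_i$ of~\cite{leeseung}.
\item Let $v>0$, let $W\geq 0$ have no zero row or column, and let $1\leq\beta\leq2$. For the $\beta$-divergence between $v$ and $Wx$ (see~\cite{fevotte}; $\beta=1$ is the Kullback--Leibler case of~\cite{leeseung}), the multiplier is
\[
R_i(z)=\frac{\sum_kW_{ki}v_k(Wz)_k^{\beta-2}}{\sum_kW_{ki}(Wz)_k^{\beta-1}}.
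\]
If $|\arg z_j|\leq\theta<\pi/2$ for all $j$, then $|\arg R_i(z)|\leq(2-\beta)\theta+(\beta-1)\theta=\theta$.
\item Let $F(x)=\frac12x^T(A^+-A^-)x+b^Tx$, where $A^\pm$ are symmetric and entrywise nonnegative without zero rows. The multiplier of~\cite{sha} is the positive root $r$ of $(A^+x)_i\,r+b_i-(A^-x)_i/r=0$. For $x\in\HH^n$, taking imaginary parts shows that no root is purely imaginary. By connectedness, exactly one of the two roots lies in $\HH$, and it depends holomorphically on $x$.
\end{itemize}
\end{remark}

To obtain convergence, we need to know by how much $F$ decreases. The difficulty is that the weights $w_i$ may vary by an unbounded factor over $B(x)$.

\begin{theorem}\label{thdecrease}
Let $F$ be a polynomial of degree $d$ for which the update~\eqref{mueta} is a $P_0$-function; this holds under Assumption~\ref{ashalf}. Then, for all $x\in\R^n_{++}$,
\begin{equation}\label{dec1}
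F(x)-F(T(x))\;\geq\;\frac{\eta^2}{25d^3}\sum_{i=1}^n\frac{x_i\,f_i(x)^2}{p_i(x)+q_i(x)}.
\end{equation}
Moreover, if the monomial $x_i^m$, $m\geq1$, has coefficient $c$ in $F$, then
\begin{equation}\label{dec2}
F(x)-F(T(x))\;\geq\;\frac{|c|}{12m}\Big(T_i(x)^{m/2}-x_i^{m/2}\Big)^2.
\end{equation}
\end{theorem}
\begin{proof}
We may assume that $T(x)\neq x$, and we keep the notation of the previous proof.

\smallskip
\noindent\textit{A comparison principle.} Let $0<\tau(s)<1$, let $y=y(s)$, and let $k$ be as in~\eqref{key}. By~\eqref{tanh}, \eqref{key} and $\eta\leq1$,
\begin{equation}\label{slope}
\partial_k\psi(s)=-w_k(y)\tanh\Big(\frac{\sigma_k}{2}\log\frac{q_k(y)}{p_k(y)}\Big)\leq-w_k(y)\tanh\frac{g_k-s_k}{2}.
\end{equation}
Call a continuous function $\Phi:S\to\R$ \emph{admissible} if $\Phi(0)=0$ and, for all $s\in S$ and $k$ with $0<s_k<g_k$, the left partial derivative $\partial_k^-\Phi(s)$ exists and satisfies
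\begin{equation}\label{adm}
\partial_k^-\Phi(s)\leq w_k(y(s))\tanh\frac{g_k-s_k}{2}.
\end{equation}
We claim that
\begin{equation}\label{comp}
F(x)-F(T(x))\geq\Phi(g)\qquad\text{for every admissible }\Phi.
\end{equation}
Indeed, fix $0<\lambda<1$. At any nonzero $s\in\lambda S$, \eqref{slope} and~\eqref{adm} give an index $k$ with $s_k>0$ and $\partial_k^-(\psi+\lambda\Phi)(s)<0$. So $\psi+\lambda\Phi$ attains its maximum over $\lambda S$ at $0$, and $\psi(\lambda g)+\lambda\Phi(\lambda g)\leq\psi(0)$. Letting $\lambda\to1$ proves~\eqref{comp}.

\smallskip
\noindent\textit{Proof of~\eqref{dec1}.} We build $\Phi$ with one term for each monomial of $F$. Each term stops growing before its monomial can shrink by more than a factor $e$. Define
\[
\gamma_k=\min\Big(g_k,\frac1d\Big),\qquad \phi_k(u)=\min\Big(u,\frac{\gamma_k}{2}\Big)\tanh\frac{\gamma_k}{4},\qquad M=\frac1{2d}\tanh\frac1{4d},
\]
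so that $0\leq\phi_k(u)\leq M$ for $u\geq0$. Consider the piecewise linear functions
\[
\Phi_a(s)=\min\Big(M,\sum_{k}a_k\phi_k(s_k)\Big),\qquad \Phi(s)=\frac1e\sum_a|c_a|\,x^a\,\Phi_a(s).
\]
By~\eqref{weights}, $\Phi$ is admissible provided that, for each exponent $a$ of $F$ and $0<s_k<g_k$,
\begin{equation}\label{term}
\frac{x^a}{e}\,\partial_k^-\Phi_a(s)\leq a_k\,y(s)^a\tanh\frac{g_k-s_k}{2}.
\end{equation}
Suppose first that $s_j>1/d$ for some $j$ with $a_j\geq1$. Then $\gamma_j=1/d$ and $\phi_j=M$ near $s_j$. So $\Phi_a$ is constant near $s$, and~\eqref{term} holds.

Otherwise $\sum_ja_js_j\leq1$, so $y(s)^a\geq x^a/e$. If $s_k>\gamma_k/2$, then $\partial_k^-\Phi_a(s)=0$. If $s_k\leq\gamma_k/2$, then $g_k-s_k\geq\gamma_k/2$ and
\[
\partial_k^-\Phi_a(s)\leq a_k\tanh\frac{\gamma_k}{4}\leq a_k\tanh\frac{g_k-s_k}{2}.
\]
This proves~\eqref{term}.

Since $\sum_ka_k\phi_k(g_k)\leq dM$, we have $\Phi_a(g)\geq\frac1d\sum_ka_k\phi_k(g_k)$. Using~\eqref{weights} again, and $\tanh u\geq0.9u$ on $[0,1/4]$, we obtain
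\[
\Phi(g)\geq\frac{1}{2ed}\sum_kw_k(x)\,\gamma_k\tanh\frac{\gamma_k}{4}\geq\frac{1}{25d}\sum_kw_k(x)\,\gamma_k^2.
\]
By~\eqref{tanh}, the number $b_k=|f_k(x)|/(p_k(x)+q_k(x))$ equals $\tanh(g_k/(2\eta))$. So $b_k\leq\min(1,g_k/\eta)$, and therefore $\gamma_k\geq\eta b_k/d$. With~\eqref{comp}, this gives~\eqref{dec1}.

\smallskip
\noindent\textit{Proof of~\eqref{dec2}.} Let $\xi(u)=(x_ie^{\sigma_iu})^{m/2}$, $\xi_0=\xi(0)$ and $\xi_1=\xi(g_i)$. By~\eqref{weights}, $w_i(y)\geq m|c|y_i^m$, so
\[
\Phi(s)=m|c|\int_0^{s_i}\xi(u)^2\tanh\frac{g_i-u}{2}\,du
\]
is admissible. The concavity of $\tanh$ on $\R_+$ and~\eqref{tanh} give, for $0\leq u\leq g_i$,
\[
m\tanh\frac{g_i-u}{2}\geq\tanh\frac{m(g_i-u)}{4}=\frac{|\xi_1-\xi(u)|}{\xi_1+\xi(u)}.
\]
Let $I$ be the interval with endpoints $\xi_0$ and $\xi_1$. Since $m\xi^2\,du=2\xi\,|d\xi|$,
\[
\Phi(g)\geq\frac{|c|}{m}\int_I\frac{2\xi}{\xi_1+\xi}\,|\xi_1-\xi|\,d\xi.
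\]
On the half of $I$ adjacent to $\xi_1$ we have $\xi\geq\xi_1/2$, hence $2\xi/(\xi_1+\xi)\geq2/3$. The integral is thus at least $\frac23\cdot\frac18(\xi_1-\xi_0)^2$, and~\eqref{comp} gives~\eqref{dec2}.
\end{proof}

The constant in~\eqref{dec1} depends neither on $n$ nor on the coefficients. In particular, if $F$ is bounded below on $\R^n_+$, the sum in~\eqref{dec1} is at most $25d^3(F(x^{(0)})-\inf_{\R^n_+} F)/(\eta^2N)$ at one of the first $N$ iterates.

We next combine Theorem~\ref{thdecrease} with the gradient inequality of \L ojasiewicz~\cite{loj}, following the standard argument of~\cite{absil}. The inequality states that if $G$ is real analytic near $u^*$, there are $C>0$ and $\kappa\in[1/2,1)$ such that
\begin{equation}\label{loj}
|G(u)-G(u^*)|^{\kappa}\leq C\,\|\nabla G(u)\|\qquad\text{for all $u$ near $u^*$}.
\end{equation}

\begin{theorem}\label{thconv}
Let $F$ be a polynomial satisfying Assumption~\ref{aspure} for which the update~\eqref{mueta} is a $P_0$-function; the latter holds under Assumption~\ref{ashalf}. For every $x^{(0)}\in\R^n_{++}$, the sequence generated by Algorithm~\ref{alg} either satisfies $\|x^{(t)}\|\to\infty$ or converges to a KKT point. If $F$ is coercive on $\R^n_+$, it converges to a KKT point.
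\end{theorem}
\begin{proof}
By Theorem~\ref{thdescent}, $F(x^{(t)})$ is nonincreasing, so the sequence is bounded if $F$ is coercive. Suppose that $\|x^{(t)}\|$ does not tend to infinity. Then the sequence has an accumulation point $x^*\in\R^n_+$, and $\Delta_t=F(x^{(t)})-F(x^*)$ decreases to $0$. If $\Delta_t=0$ for some $t$, then $x^{(t)}$ is stationary by Theorem~\ref{thdescent}, and the sequence is constant from then on. So assume that $\Delta_t>0$ for all $t$.

Let $U$ be a bounded neighborhood of $x^*$ in $\R^n_+$. The polynomials $p_i+q_i$ are bounded on $U$, so~\eqref{dec1} gives a constant $C_0$ such that
\begin{equation}\label{grad}
\sum_ix_i^{(t)}f_i(x^{(t)})^2\leq C_0(\Delta_t-\Delta_{t+1})\qquad\text{whenever }x^{(t)}\in U.
\end{equation}
Apply~\eqref{loj} to $G(u)=F(u_1^2,\dots,u_n^2)$ at the point $u^*$ with $u_i^*=\sqrt{x_i^*}$. For $u_i=\sqrt{x_i}$ we have $\|\nabla G(u)\|^2=4\sum_ix_if_i(x)^2$. After shrinking $U$, we therefore have
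\begin{equation}\label{rec}
\Delta_t^{\kappa}\leq C_1(\Delta_t-\Delta_{t+1})^{1/2}\qquad\text{whenever }x^{(t)}\in U.
\end{equation}

The map $v(x)=(x_1^{m_1/2},\dots,x_n^{m_n/2})$ is a homeomorphism of $\R^n_+$. Write $v^{(t)}=v(x^{(t)})$ and $v^*=v(x^*)$. If $x^{(t)}\in U$, then~\eqref{dec2}, \eqref{rec} and the concavity of $\Delta\mapsto\Delta^{1-\kappa}$ give, in turn,
\begin{align}
\|v^{(t+1)}-v^{(t)}\|&\leq C_2(\Delta_t-\Delta_{t+1})^{1/2}\leq C_1C_2\,\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^{\kappa}}\nonumber\\
&\leq C_3\big(\Delta_t^{1-\kappa}-\Delta_{t+1}^{1-\kappa}\big).\label{length}
\end{align}
Choose $\rho>0$ such that $\|v(x)-v^*\|<\rho$ implies $x\in U$. As $x^*$ is an accumulation point, there is a $t_0$ with
\[
\|v^{(t_0)}-v^*\|+C_3\Delta_{t_0}^{1-\kappa}<\rho.
\]
Summing~\eqref{length} shows by induction that $x^{(t)}\in U$ for all $t\geq t_0$. Hence $\sum_t\|v^{(t+1)}-v^{(t)}\|<\infty$, so $x^{(t)}\to x^*$, and
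\begin{equation}\label{tail}
\|v^{(t)}-v^*\|\leq C_3\Delta_t^{1-\kappa}\qquad(t\geq t_0).
\end{equation}

It remains to check~\eqref{kkt}. Letting $t\to\infty$ in~\eqref{grad} gives $x_i^*f_i(x^*)=0$ for all $i$. Suppose that $f_i(x^*)<0$. Then $x_i^*=0$, while the positive sequence $x_i^{(t)}$ is eventually increasing because $T$ is downhill. This is a contradiction.
\end{proof}

\begin{remark}
Theorem~\ref{thconv} extends to other objectives and other splittings, provided the weights do not degenerate. Let $F$ be continuously differentiable on $\R^n_{++}$, and let $K=\{x\in\R^n_{++}:F(x)\leq F(x^{(0)})\}$. Assume that $F$ is real analytic on a neighborhood of the closure of $K$. Let $\partial_iF=p_i-q_i$ for positive functions $p_i,q_i$ with $0<c\leq p_i+q_i\leq C$ on $K$, and assume that~\eqref{mueta} is a $P_0$-function. For $x\in K$ we have $B(x)\subset K$, so $w_i(y)\geq cy_i$ on $B(x)$, and the proof of~\eqref{dec2} applies with $m=1$. Moreover,
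\[
\sqrt{x_i}\,|\partial_iF(x)|\leq C\sqrt{x_i}\tanh\frac{g_i}{2\eta}\leq\frac{2C}{\eta}\sqrt{x_i}\tanh\frac{g_i}{4}\leq\frac{2C}{\eta}\Big|\sqrt{T_i(x)}-\sqrt{x_i}\Big|.
\]
So~\eqref{grad} follows from~\eqref{dec2}, and the rest of the proof is unchanged.
\end{remark}

We finally turn to the speed of convergence. Call a KKT point $x^*$ \emph{nondegenerate} if $f_i(x^*)>0$ whenever $x_i^*=0$, and the principal submatrix of $\nabla^2F(x^*)$ indexed by $\{i:x_i^*>0\}$ is nonsingular. For $n=1$ and $x^*>0$, this means that $x^*$ is a simple root of $f$.

\begin{theorem}\label{thrate}
Under the assumptions of Theorem~\ref{thconv}, suppose that $x^{(t)}\to x^*$. Then $F(x^{(t)})-F(x^*)=O(t^{-\nu})$ for some $\nu>1$. If $x^*$ is nondegenerate, then $\|x^{(t)}-x^*\|=O(r^t)$ for some $0<r<1$.
\end{theorem}
\begin{proof}
We may again assume that all $\Delta_t$ are positive. Inequality~\eqref{loj} remains true near $u^*$ when $\kappa$ is increased, so we first take $1/2<\kappa<1$. By convexity of $\Delta\mapsto\Delta^{1-2\kappa}$ and~\eqref{rec}, for large $t$,
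\[
\Delta_{t+1}^{1-2\kappa}-\Delta_t^{1-2\kappa}\geq(2\kappa-1)\,\frac{\Delta_t-\Delta_{t+1}}{\Delta_t^{2\kappa}}\geq\frac{2\kappa-1}{C_1^2}.
\]
Summing gives the first claim with $\nu=1/(2\kappa-1)$.

Now let $x^*$ be nondegenerate. We have $\nabla G(u^*)=0$, and
\[
\nabla^2G(u^*)=2\operatorname{diag}(\nabla F(x^*))+4\operatorname{diag}(u^*)\,\nabla^2F(x^*)\operatorname{diag}(u^*)
\]
is block diagonal with nonsingular blocks. Near $u^*$, therefore, $\|\nabla G(u)\|$ is at least a positive multiple of $\|u-u^*\|$, while $G(u)-G(u^*)=O(\|u-u^*\|^2)$. So~\eqref{loj} holds with $\kappa=1/2$. Then~\eqref{rec} reads $\Delta_{t+1}\leq(1-C_1^{-2})\Delta_t$, and by~\eqref{tail}, $v^{(t)}$ converges geometrically. The same holds for $x^{(t)}$, because $v^{-1}$ is H\"older continuous on bounded sets.
\end{proof}

Three natural relaxations of the hypotheses fail.
\begin{itemize}
\item \emph{Exponents larger than one.} For $F(x)=x^2/2-x$ and $\eta>1$, we have $T(x)=x^{1-\eta}$, so $F(T(x))>F(x)$ for small $x$.
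\item \emph{The half-plane property one variable at a time.} Let $F(x)=(x_1x_2-1)^2$. With either variable fixed at a positive value, $f_1$ and $f_2$ have only nonnegative roots in the other. Yet~\eqref{mu} is $T(x)=(1/x_2,1/x_1)$, so every nonstationary point has period two. That simultaneous Lee--Seung updates of both factors can fail is known~\cite{panageas}.
\item \emph{Systems that are not gradients.} The polynomials $f_i(x)=x_{i+1}-1$, with indices modulo $6$, satisfy Assumption~\ref{ashalf}. The update~\eqref{mu} maps $(2,2,1,\frac12,\frac12,1)$ to its cyclic shift, which gives an orbit of period six.
\end{itemize}

\section{Numerical Example}\label{secex}

Take the cubic
\[
F(x)=(x_1-1)(x_2-1)(x_1+x_2-5).
\]
It is of the form~\eqref{examples} and contains the terms $6x_1$ and $6x_2$, so both assumptions hold. Its partial derivatives are
\[
f_1(x)=(x_2-1)(2x_1+x_2-6),\qquad f_2(x)=(x_1-1)(x_1+2x_2-6),
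\]
and the update~\eqref{mu} is
\[
T_1(x)=x_1\,\frac{2x_1+7x_2}{2x_1x_2+x_2^2+6},\qquad T_2(x)=x_2\,\frac{7x_1+2x_2}{2x_1x_2+x_1^2+6}.
\]
The function $F$ is nonconvex and unbounded below on $\R^2_+$. It is negative in the open triangle $D$ with vertices $(1,1)$, $(4,1)$, $(1,4)$, and it vanishes on the boundary of $D$. Its only stationary point in $D$ is $x^*=(2,2)$, where $F=-1$.

The triangle plays the role of the interval between two consecutive roots in~\cite{gillis}. By Theorem~\ref{thdescent}, iterates that start in $D$ stay in a compact subset of $D$. By Theorem~\ref{thconv}, they converge to $x^*$. Starting from $(3,1.5)$, the first iterates are as follows.
\begin{center}
\begin{tabular}{c|cccc}
$t$ & 0 & 1 & 2 & 3\\ \hline
$x_1^{(t)}$ & $3.0000$ & $2.8696$ & $2.7641$ & $2.6748$\\
$x_2^{(t)}$ & $1.5000$ & $1.5000$ & $1.5160$ & $1.5408$\\
$F(x^{(t)})$ & $-0.5000$ & $-0.5893$ & $-0.6553$ & $-0.7104$
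\end{tabular}
\end{center}
The limit is nondegenerate, and the Jacobian of $T$ there is
\[
I-\operatorname{diag}\Big(\frac{x_i^*}{p_i(x^*)}\Big)\nabla^2F(x^*)=I-\frac19\begin{pmatrix}2&1\\1&2\end{pmatrix},
\]
with eigenvalues $2/3$ and $8/9$. Asymptotically, the error is divided by ten in about 20 iterations. With the exponent $\eta=1/d=1/3$, the largest eigenvalue would be $26/27$, and about 61 iterations would be needed.

\section{Discussion}

We have shown that a downhill update decreases the objective whenever it is a $P_0$-function, and that the half-plane property of the partial derivatives makes the plain multiplicative update a $P_0$-function. For polynomials that also contain a pure power of each variable, every bounded sequence of iterates then converges to a KKT point. The first statement gives a test for a new heuristic update that involves only the principal minors of its Jacobian. The test is sufficient but not necessary, since an update may overshoot a minimizer and still decrease the objective.

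Our results do not say that these updates are fast. In high degree the ratios $q_i/p_i$ can be very close to one, as happens for the polynomials~\eqref{dense}. For NMF, Remark~\ref{remknown} covers the update of one factor with the other fixed, but Theorem~\ref{thconv} concerns a single map and does not cover the alternating scheme.

We leave two questions open. The first is whether bounded sequences of iterates converge under Assumption~\ref{ashalf} alone. Without Assumption~\ref{aspure}, all the monomials containing a variable may tend to zero while that variable does not, and our estimates then give no control on its motion. The second is whether each coordinate has a limit in $[0,+\infty]$ when the iterates are unbounded, as it does for $n=1$.

\end{document}
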